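# Optimal Regret for Combinatorial Categorized Bandits with Expert Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage recommender fills $K$ slots from $N$ lists, each already sorted by expected reward. Chowdhury et al. [2023] model this task as a combinatorial semi-bandit and bound the regret over $T$ rounds by a term $K\log T/\text{gap}$ for every sub-optimal item. We give an algorithm that needs only one term per list, with $K\log T$ replaced by $\log T+\log^2(2K)$. We also determine the minimax regret under independent rewards. Up to universal constants, for all $N\ge2$, $K$ and $T$, it equals
$$\min\Big\{KT,\ \sqrt{NKT}+\frac{K\log(8N)}{\log\log(8N)}\Big\}.$$
The $\sqrt T$ term is smaller by a factor $\sqrt K$ than the optimal rate for general semi-bandits of the same size. The other term is unavoidable even without noise.

## 1 INTRODUCTION

Combinatorial multi-armed bandits (`Comb-MAB`) describe an agent who repeatedly selects a set of items and observes their rewards. Regret bounds for this problem usually grow with the number of items, because each item has to be tested separately.

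Consider, however, a news page with $K$ slots, supplied by $N$ experts who each rank the articles of one category. If the rankings are correct, a disappointing article is evidence against every article below it. One may therefore hope to pay for exploration once per category.

Chowdhury et al. [2023] introduced this model. Their algorithm uses the rankings to restrict its actions to prefixes of the lists, but it estimates every item separately. We use the rankings for estimation as well, and we determine how much this can gain.

### 1.1 OUR CONTRIBUTIONS

We propose *Pooled Prefix UCB* and analyze it under two settings of its one parameter.

**Gap-Dependent Regret:** With the first setting, the regret is bounded by one term per list (Theorem 3.1). Its growth rate in $\log T$ is optimal up to a constant on Bernoulli instances whose $K$-th largest mean is untied and bounded away from 0 and 1 (Theorem 3.2).

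**Minimax Regret:** With the second setting, the algorithm attains the rate in the abstract, and we prove a matching lower bound (Theorem 4.1). No logarithmic factor separates the two bounds at any horizon.

### 1.2 RELATED WORK

The closest work is Chowdhury et al. [2023], which builds on Kveton et al. [2015]. When arbitrary $K$-subsets may be played, the matroid analysis of Kveton et al. [2014] already avoids the factor $K$, but it keeps a term for each item. We borrow its pairing of wrongly chosen items with omitted ones. Bounds that exploit independent rewards [Combes et al., 2015, Degenne and Perchet, 2016] also scale with the number of items. So does the optimal worst-case bound for general semi-bandits [Audibert et al., 2014].

The theory of structured bandits characterizes the optimal coefficient of $\log T$ [Graves and Lai, 1997, Combes et al., 2017]. Our asymptotic lower bound is a standard application of that method. That only arms next to the optimum matter is familiar from unimodal bandits [Combes and Proutiere, 2014] and monotone thresholding [Cheshire et al., 2021]. These results do not give the minimax regret of our problem. Jedor et al. [2019] study a different structure, in which the categories themselves are ordered.

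Our algorithm draws on several known ideas. Confidence bounds from averages over many intervals come from shape-constrained regression [Dümbgen, 2003], and Chatterjee and Sen [2021] use isotonic confidence bands in contextual bandits. Our single-item bonus follows MOSS, and our polynomial growth rate is inspired by INF [Audibert and Bubeck, 2009]. Probing sorted lists at geometrically increasing depths goes back to Frederickson and Johnson [1982].

## 2 PROBLEM SETUP

There are $N\ge2$ lists. No allocation reaches below position $K$, so we take each list to have $K$ items. Item $(i,j)$ has rewards in $[0,1]$ with unknown mean $\mu_{i,j}$, where $\mu_{i,1}\ge\dots\ge\mu_{i,K}$. Rewards are i.i.d. over time and independent across items; Remark 3.7 treats dependence across items. We regard the successive rewards of each item as drawn in advance.

The agent knows the horizon $T$. In round $t$ it chooses an allocation $z_t\in\{0,\dots,K\}^N$ with $\sum_i z_{t,i}=K$. It then plays the first $z_{t,i}$ items of each list $i$ and observes their rewards. Let $f(z)=\sum_i\sum_{j\le z_i}\mu_{i,j}$, and fix a maximizer $z^*$. The regret is
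$$R_T=\mathbb E\sum_{t\le T}\big(f(z^*)-f(z_t)\big).$$

Let $\lambda$ be the $K$-th largest mean. In round $t$, item $(i,j)$ is *missed* if $z_{t,i}<j\le z_i^*$, and *extra* if $z_i^*<j\le z_{t,i}$. There are equally many of each. Missed items have means at least $\lambda$, and extra items have means at most $\lambda$. A play is *repeated* if the item has been played before.

The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\log_+u=\max\{0,\log u\}$. We put
$$L=\frac{\log(8N)}{\log\log(8N)},\qquad \rho=(\log 8N)^{1/4}.$$
Then $1<\rho\le\rho^2\le L$ and $\log N/\log(1+\rho)\le4L$.

## 3 COMB-MAB: GAP-DEPENDENT REGRET

We first describe the algorithm, and then state and prove its gap-dependent guarantees.

### 3.1 ALGORITHM

The parameter is $\kappa\in\{K,K/N\}$. Write $\bar\kappa=\max\{1,\kappa\}$ and $m=\kappa T$. List $i$ carries a multiplier $y_i\in[1,K/\kappa]$, a budget $b_i=\kappa y_i$ and a *cap* $c_i=\lceil b_i\rceil\le 2\bar\kappa y_i$. Only its first $c_i$ items are *available*. If $\kappa=K$, then $y_i=1$ throughout and all items are available.

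A *block* is a set of positions $I=\{(l-1)w+1,\dots,lw\}\subseteq[K]$ whose width $w=|I|$ is a power of two. The letter $s$ also always denotes a power of two. Let $\widehat\mu_i(I,s)$ be the average of the first $s$ rewards of each item in block $I$ of list $i$, and let $\mu_i(I)$ be its expectation.

A block is *observed* once its last item has been played. In that case $s_I$ denotes the largest power of two not exceeding that item's play count. Since only prefixes are played, the agent can compute $\widehat\mu_i(I,s_I)$.

Define two bonuses,
$$\beta(y,w,s)=\sqrt{\frac{2\log(4\bar\kappa y^2/w)}{ws}},\qquad \gamma(y,j,s)=\sqrt{\frac{\log_+(j^2y^4m/s)}{2s}},$$
and three indices,
$$\begin{aligned}
P(i,j)&=\min\Big\{1,\ \min_{\text{observed }I\subseteq[j]}\big[\widehat\mu_i(I,s_I)+\beta(y_i,|I|,s_I)\big]\Big\},\\
V(i,j)&=\widehat\mu_i(\{j\},s_{\{j\}})+\gamma(y_i,j,s_{\{j\}}),\\
U(i,j)&=\min\{P(i,j-1),V(i,1),\dots,V(i,j)\}.
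\end{aligned}$$
Here $P(i,0)=1$, and $V(i,j)=1$ for an item never played. Both $P$ and $U$ lie in $[0,1]$ and are nonincreasing in $j$.

The pooled index $P$ restricts only items *strictly below* a block. A block that wrongly stops a prefix is therefore still sampled, and its error corrects itself. This is why $\beta$ needs no $\log T$.

**Algorithm 1: Pooled Prefix UCB**

Initialize $y_i=1$ for all $i$. In each round $t$:

1. Play the $K$ available items with the largest $U$, breaking ties toward smaller $j$. Call the smallest index played the *price* $\lambda_t$.
2. Recompute $P$ with the new rewards, and call the result $P_t^+$.
3. Call list $i$ *saturated* if $z_{t,i}=c_i$. Set $g_{t,i}=(P_t^+(i,c_i)-\lambda_t)_+$ for saturated lists and $g_{t,i}=0$ for the others.
4. Update $y_i\leftarrow\min\{K/\kappa,\ y_i(1+\eta(y_i)g_{t,i})\}$, where $\eta(y)=\min\{\rho,\ y^{1/3}\sqrt{\kappa/T}\}$.

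The caps sum to at least $K$, so step 1 always yields a valid allocation. A subscript $t$ on $U,P,b,c$ denotes the value at the start of round $t$.

### 3.2 CUMULATIVE REGRET

Suppose $z^*$ is unique. For a list with $z_i^*<K$, define
$$\Delta_i=\min_{i'\ne i:\ z^*_{i'}\ge1}\mu_{i',z^*_{i'}}-\mu_{i,z_i^*+1}>0 .$$

**Theorem 3.1** (Cumulative regret). *For $T\ge2$, Algorithm 1 with $\kappa=K$ satisfies*
$$R_T\lesssim\sum_{i:\,z_i^*<K}\frac{\log T+\log^2(2K)}{\Delta_i}+NK.$$

**Theorem 3.2** (Asymptotic tightness). *Suppose exactly one item has mean $\lambda$, and that it lies in list $i_0$. Let $S=\sum_{i\ne i_0}1/\Delta_i$.*

*(a) Algorithm 1 with $\kappa=K$ has $\limsup_T R_T/\log T\lesssim S$.*

*(b) Suppose the rewards are Bernoulli and $0<\lambda<1$. Any algorithm with regret $o(T^\alpha)$ for all $\alpha>0$ on all sorted Bernoulli instances has $\liminf_T R_T/\log T\ge\lambda(1-\lambda)S$.*

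**Comparison with prior work.** Theorem 3.2 of Chowdhury et al. [2023] gives a bound of order
$$\sum_i\sum_{j>z_i^*}\frac{K\log T}{\Delta_{i,j}}+NK^2,\qquad \Delta_{i,j}=f(z^*)-\max_{z:\,z_i=j}f(z).$$
Our $\Delta_i$ equals their $\Delta_{i,z_i^*+1}$. Theorem 3.1 thus keeps only the first term of each inner sum, and it saves a factor $K$ on both $\log T$ and the additive term.

For example, let one list have constant mean $1/2$ and all others constant mean $1/2-\Delta$. The coefficient of $\log T$ is of order $NK\log(2K)/\Delta$ in their bound, $NK/\Delta$ in that of Kveton et al. [2014], and $N/\Delta$ in ours.

#### 3.2.1 Supporting Lemmas

The following lemmas hold for both values of $\kappa$.

List $i$ is at *level* $k$ when $2^k\le y_i<2^{k+1}$. Its observed blocks then lie in $[1,B_k]$, where $B_k=2^{k+2}\bar\kappa$. For $k\ge0$ and blocks $I\subseteq[1,B_k]$, define
$$\begin{aligned}
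e_i(k,I,s)&=\big(|\widehat\mu_i(I,s)-\mu_i(I)|-\beta(2^k,|I|,s)\big)_+,\\
D_{i,k}&=\sup_{j,s}\big(\mu_{i,j}-\widehat\mu_i(\{j\},s)-\gamma(2^k,j,s)\big)_+,\\
F_{i,k}&=D_{i,k}+\sum_{I,s}e_i(k,I,s).
\end{aligned}$$
The bonuses increase with $y$. Hence at level $k$,
$$-e_i(k,I,s)\le\widehat\mu_i(I,s)+\beta(y_i,|I|,s)-\mu_i(I)\le e_i(k,I,s)+2\beta(y_i,|I|,s).\tag{1}$$
Since the list is sorted, every available item at level $k$ also satisfies
$$U(i,j)\ge\mu_{i,j}-F_{i,k}.\tag{2}$$

**Lemma 3.3** (Concentration). *For all $x>0$,*
$$\mathbb P(D_{i,k}>x)\lesssim\frac{16^{-k}}{mx^2},\qquad \mathbb EF_{i,k}\lesssim\frac{4^{-k}}{\sqrt\kappa},\tag{3}$$
$$\sum_{k,I,s}|I|\,s\,\mathbb P(e_i(k,I,s)>x)\lesssim\frac1{x^2},\qquad \sum_{k,I,s}s\,\mathbb P(e_i(k,I,s)>x)\lesssim\frac1{\kappa x^2}.\tag{4}$$

*Proof.* We use that $\sum_s se^{-su}\lesssim1/u$ for $u>0$, the sum being over powers of two. Hoeffding's inequality gives
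$$\mathbb P(D_{i,k}>x)\le\sum_{j,s}\frac{s\,e^{-2sx^2}}{j^216^km}\lesssim\frac{16^{-k}}{mx^2}.$$
Integrating, $\mathbb ED_{i,k}\lesssim4^{-k}/\sqrt m\le 4^{-k}/\sqrt\kappa$.

Similarly, $\mathbb P(e_i(k,I,s)>x)\le2\pi_{k,I}e^{-2|I|sx^2}$ with $\pi_{k,I}=16^{-k}(|I|/B_k)^4$. There are at most $B_k/w$ blocks of width $w$, so
$$\sum_I\pi_{k,I}|I|^{-a}\le2\cdot16^{-k}\bar\kappa^{-a}\qquad(0\le a\le1).$$
The cases $a=0$ and $a=1$ give (4). Since $\mathbb Ee_i(k,I,s)\lesssim\pi_{k,I}/\sqrt{|I|s}$, the case $a=1/2$ completes (3). ∎

Next we measure underestimation. If $z=z_{t,i}<z_i^*$, set
$$d_{t,i}=\begin{cases}(\mu_{i,z+1}-U_t(i,z+1))_+&\text{if list $i$ is not saturated},\\(\mu_{i,z+1}-P_t^+(i,z))_+&\text{if it is saturated}.\end{cases}$$
Otherwise set $d_{t,i}=0$. An available item that is not played has index at most $\lambda_t$. Therefore every missed item satisfies
$$\mu_{i,j}\le\lambda_t+d_{t,i}+g_{t,i}\mathbb 1\{c_{t,i}<K\}.\tag{5}$$

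**Lemma 3.4** (Underestimation). *For $x>0$, we have $\mathbb E\,\#\{t:d_{t,i}>x\}\lesssim1/(\kappa x^2)$.*

*Proof.* If $d_{t,i}>x$, then either $D_{i,0}>x$, or $e_i(k,I,s_I)>x$ for a block $I$ that is played entirely in round $t$. Here $k$ is the current level, and $s_I$ is evaluated just before or just after the play. The block's play count increases in that round, so each triple $(k,I,s)$ accounts for at most $2s$ rounds. Apply (3), (4) and $T/m=1/\kappa$. ∎

Let $\bar y_i$ be the final value of $y_i$, and put
$$H_i(x)=\log^2\!\big(2\bar y_i\min\{\bar\kappa,1+mx^2\}\big),\qquad H_i'(x)=\log\!\big(2\bar y_i(1+mx^2)\big).$$

**Lemma 3.5** (Overestimation). *Fix a list $i$, a position $0\le p<K$ and $x\in(0,1]$. Call a pair $(j,n)$ with $j>p$ and $n\ge1$ bad if $P(i,j)>\mu_{i,p+1}+x$ at some moment when $(i,j)$ has been played exactly $n$ times.*

*(a) The expected number of bad pairs is $\lesssim x^{-2}\,\mathbb EH_i(x)$.*

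*(b) The expected number of repeated plays of items $(i,j)$, $j>p$, with $U_t(i,j)>\mu_{i,p+1}+x$ is $\lesssim x^{-2}\,\mathbb E[H_i(x)+H'_i(x)]$.*

*Proof.* (a) Take a bad pair and write $u=j-p$. The positions $p+1,\dots,j$ contain a block $I$ with $|I|>u/4$. At the moment in question, $s_I>n/2$ and $\mu_i(I)\le\mu_{i,p+1}$. By (1), either $e_i(k,I,s_I)>x/2$ or $\beta(y_i,|I|,s_I)>x/4$.

In the first case, assign the pair to the triple $(k,I,s_I)$. A triple $(k,I,s)$ receives at most $4|I|\cdot2s$ pairs. By (4), this case contributes $\lesssim x^{-2}$ in expectation.

In the second case,
$$unx^2<256\log(16\bar\kappa\bar y_i^2/u),\qquad u\le2\bar\kappa\bar y_i,\qquad n\le T.$$
Let $u_0=\max\{1,1/(Tx^2)\}$. At most $x^{-2}$ pairs have $u<u_0$. The remaining pairs, if there are any, number at most
$$\frac{256}{x^2}\,\log\frac{16\bar\kappa\bar y_i^2}{u_0}\,\Big(1+\log\frac{2\bar\kappa\bar y_i}{u_0}\Big).$$
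This is $\lesssim x^{-2}H_i(x)$, because $\bar\kappa/u_0\le\min\{\bar\kappa,1+mx^2\}$.

(b) If $j\ge p+2$, then $U_t(i,j)\le P_t(i,j-1)$ and item $(i,j-1)$ is also played. Distinct plays therefore give distinct bad pairs, and (a) applies.

If $j=p+1$, use $U\le V$. Each value $s=s_{\{j\}}$ serves at most $s$ plays. The plays with $\widehat\mu_i(\{j\},s)>\mu_{i,j}+x/2$ contribute at most $\sum_s se^{-sx^2/2}\lesssim x^{-2}$ in expectation. The other plays satisfy $sx^2<2\log_+(j^2\bar y_i^4m/s)$. If moreover $s>x^{-2}$, then $Tx^2>1$, so $j\le2\bar y_i(1+mx^2)$ and $m/s\le mx^2$. Thus $s\lesssim x^{-2}H_i'(x)$ in all cases. Summing over these powers of two finishes the proof. ∎

Write $J_i(a)=\int_a^1x^{-2}\,\mathbb E[H_i(x)+H_i'(x)]\,dx$.

**Lemma 3.6** (Cost of extra items). *Fix $a\in(0,1]$. Consider any random collection of distinct repeated plays of extra items in list $i$. Suppose each play comes with a number $\theta\in[\lambda,1]$ such that $r=\theta-\mu_{i,j}\ge8a$ and $U_t(i,j)>\theta-r/4$. Then $\mathbb E\sum r\lesssim J_i(a)$.*

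*Proof.* Let $A(x)$ count the repeated plays of extra items in list $i$ for which
$$U_t(i,j)>\lambda+x,\qquad\text{or}\qquad \mu_{i,j}\le\lambda-3x\ \text{ and }\ U_t(i,j)>\lambda-2x.$$
Apply Lemma 3.5(b) with $p=z_i^*$ and with $p=\#\{j:\mu_{i,j}>\lambda-3x\}$; if $p=K$ there is nothing to count. This gives $\mathbb EA(x)\lesssim x^{-2}\mathbb E[H_i(x)+H_i'(x)]$.

A play in the collection is counted by $A(x)$ for every $x\in[r/8,r/6]$. Indeed, the first condition holds if $\theta-\lambda\ge r/2$, and the second holds otherwise. Hence $\sum r\le24\int_a^1A(x)\,dx$. ∎

#### 3.2.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Here $\bar y_i=1$, so $J_i(a)\lesssim(\log T+\log^2(2K))/a$.

In each round, pair the extra items with the missed items. An extra item $(i,j)$ is paired with an item of another list $i'$, whose mean we call $\theta$. The pair costs $r=\theta-\mu_{i,j}\ge\Delta_i$. Pairs whose extra item is played for the first time cost at most $NK$ in total. The other pairs fall into two cases.

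If $d_{t,i'}<r/4$, then (5) gives $U_t(i,j)\ge\lambda_t>\theta-r/4$. By Lemma 3.6, these pairs have expected cost $\lesssim\sum_iJ_i(\Delta_i/8)$.

If $d_{t,i'}\ge r/4$, put $\Delta=\min_i\Delta_i$. Then
$$r\le4d_{t,i'}\le8\int_{\Delta/8}^1\mathbb 1\{d_{t,i'}>x\}\,dx.$$
List $i'$ has at most $z^*_{i'}$ missed items per round. By Lemma 3.4, these pairs have expected cost $\lesssim\sum_{i'}z^*_{i'}/(K\Delta)=1/\Delta$. ∎

*Proof of Theorem 3.2.* (a) Choose $x>0$ so that every other mean differs from $\lambda$ by more than $3x$. A round with an extra item in list $i_0$ misses an item of mean above $\lambda+3x$. By (5), either some $d_{t,i'}$ exceeds $x$, or
$$P_t(i_0,z^*_{i_0})\ge U_t(i_0,z^*_{i_0}+1)\ge\lambda_t>\lambda+x.$$
Apply Lemma 3.4, and Lemma 3.5(a) with $p=z^*_{i_0}-1$. The expected number of such rounds is bounded uniformly in $T$. In the previous proof, the term for list $i_0$ can therefore be replaced by a quantity independent of $T$.

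(b) Fix $i\ne i_0$, and let $n_i$ be the number of plays of $(i,z_i^*+1)$, whose mean is $\lambda-\Delta_i$. Raise this mean to $\lambda'$, slightly above $\lambda$. The list stays sorted, and omitting the item now costs at least $\lambda'-\lambda$ per round. Let $R_T'$ be the regret on the new instance.

The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. With $A=\{n_i>T/2\}$, it gives
$$R_T+R_T'\ge\tfrac T4\min\{\Delta_i,\lambda'-\lambda\}\exp\big(-\mathbb E[n_i]\,\mathrm{kl}(\lambda-\Delta_i,\lambda')\big).$$
Letting $T\to\infty$ and then $\lambda'\downarrow\lambda$, we obtain
$$\liminf_T\frac{\mathbb En_i}{\log T}\ge\frac1{\mathrm{kl}(\lambda-\Delta_i,\lambda)}\ge\frac{\lambda(1-\lambda)}{\Delta_i^2}.$$
Finally, $R_T\ge\sum_{i\ne i_0}\Delta_i\mathbb En_i$. ∎

**Remark 3.7.** The bound of Chowdhury et al. [2023] allows dependent rewards within a round. We improve it in that case too, by using $\kappa=K$ and only blocks of width one. Lemma 3.3 then needs no independence across items. In Lemma 3.5(a), take $I=\{j\}$, which replaces $H_i(x)$ by $K\log(2K)$. The same proof gives
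$$R_T\lesssim\sum_{i:\,z_i^*<K}\frac{\log T+K\log(2K)}{\Delta_i}+NK.$$

## 4 COMB-MAB: MINIMAX REGRET

We now take $\kappa=K/N$, so that the caps are active. A cap must grow quickly when its list is good. It must also grow cautiously, since the means may drop sharply just below it.

### 4.1 WORST-CASE REGRET

**Theorem 4.1** (Minimax regret). *For all $N\ge2$ and $K,T\ge1$,*
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}R_T\ \asymp\ \min\big\{KT,\ \sqrt{NKT}+KL\big\}.$$
*Algorithm 1 with $\kappa=K/N$ attains the upper bound.*

**Comparison with prior work.** With $NK$ items and $K$ plays per round, Kveton et al. [2015] give a leading term $K\sqrt{NT\log T}$, and Audibert et al. [2014] give $O(K\sqrt{NT})$. Theorem 4.1 shows that, once $T\ge KL^2/N$, the rankings reduce the latter bound by a factor $\sqrt K$. For short horizons it identifies a second cost, $KL$, of locating the lists that deserve long prefixes.

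#### 4.1.1 Proof of the Upper Bound

Let $X=\sqrt{NKT}+KL$ and $\varepsilon=m^{-1/2}=\sqrt{N/(KT)}$. We always have $R_T\le KT$, and $KT\le X$ if $KT<N$ or $T<L$. So assume $KT\ge N$ and $T\ge L$. Then
$$\varepsilon\le1,\qquad \varepsilon KT\le X,\qquad N\le\varepsilon X,\qquad \rho\le\sqrt T.$$

**Step 1: Decomposition.** Let $\mathcal M$ be the sum of $(\mu_{i,j}-\lambda_t)_+$ over all rounds and missed items. Let $\mathcal E$ be the sum of $(\lambda_t-\mu_{i,j})_+$ over all repeated plays of extra items. Let $\sigma_i$ be the larger of the initial cap of list $i$ and its largest increase in one round. We claim that
$$R_T\le\mathbb E\Big[\mathcal M+2\mathcal E+2\sum_i\sigma_i\Big].\tag{6}$$

The regret of a round is $\sum_{\rm missed}(\mu_{i,j}-\lambda_t)+\sum_{\rm extra}(\lambda_t-\mu_{i,j})$. So only first plays of extra items remain to be bounded. In list $i$, those with $j\le z_i^*+\sigma_i$ cost at most $\sigma_i$.

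A cap increases only after its whole prefix has been played. Hence all positions up to $c_{t,i}-\sigma_i$ have been played before round $t$. A first play of $(i,j)$ with $j>z_i^*+\sigma_i$ is therefore accompanied by a repeated play of the extra item $(i,j-\sigma_i)$. Write
$$\lambda_t-\mu_{i,j}=(\lambda_t-\mu_{i,j-\sigma_i})+(\mu_{i,j-\sigma_i}-\mu_{i,j}).$$
The first terms sum to at most $\mathcal E$. Each item has only one first play, so the second terms telescope to at most $\sigma_i$ in list $i$. This proves (6).

Extra and missed items are equally many, so we also have
$$\sum_t\sum_{\rm extra}(\lambda-\lambda_t)_+\le\mathcal M.\tag{7}$$

**Step 2: Missed items.** By Lemma 3.4,
$$\mathbb E\sum_td_{t,i}\lesssim T\varepsilon+\int_\varepsilon^1\frac{dx}{\kappa x^2}\lesssim\sqrt{T/\kappa}.$$

Next we sum $g=g_{t,i}\in[0,1]$ over the rounds with $c_{t,i}<K$. In these rounds $y=y_i<N$, and in all but at most one of them $y$ is multiplied by exactly $1+\eta g$. Set that round aside. There are three ranges of $\eta=\eta(y)$.

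- If $\eta\le1$, then $y^{-1/3}$ decreases by at least $y^{-1/3}\eta g/6=g\sqrt{\kappa/T}/6$. These rounds contribute at most $6\sqrt{T/\kappa}$.
- If $1<\eta<\rho$, then $\log y$ increases by at least $g\log2$, and $y$ lies in a range of ratio $\rho^3$. These rounds contribute at most $1+3\log_2\rho$.
- If $\eta=\rho$, then $\log y$ increases by at least $g\log(1+\rho)$. These rounds contribute at most $\log N/\log(1+\rho)\le4L$.

List $i$ has at most $z_i^*$ missed items per round. So (5) gives
$$\mathbb E\mathcal M\lesssim K\big(\sqrt{T/\kappa}+L\big)=X.\tag{8}$$

**Step 3: Size of the caps and repeated plays.** Put $\Psi=\sum_i\bar y_i^{2/3}$ and $J=\sum_iJ_i(\varepsilon)$. Substituting $x=\varepsilon v$ in the integrals, and then using $\log^2(2y)\lesssim y^{1/3}$ and Cauchy–Schwarz, we get
$$J\lesssim\varepsilon^{-1}\sum_i\mathbb E\log^2(2\bar y_i)\lesssim\varepsilon^{-1}\sqrt{N\,\mathbb E\Psi}.\tag{9}$$

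In round $t$, the quantity $y_i^{2/3}$ increases by at most $y_i^{2/3}\eta(y_i)g_{t,i}\le\varepsilon b_{t,i}g_{t,i}$. The rounds with $b_{t,i}\le2z_i^*$ form an initial segment. At its end,
$$y_i^{2/3}\le1+(2z_i^*/\kappa)^{2/3}+2\varepsilon z_i^*.$$
By concavity, these bounds sum to at most $3N+2\varepsilon K$.

In a later round in which list $i$ is saturated, the list has at least $b_{t,i}/2$ extra items. Since $P_t^+$ is nonincreasing in $j$,
$$b_{t,i}g_{t,i}\le2\sum_{z_i^*<j\le z_{t,i}}\big[(P_t^+(i,j)-\lambda)_++(\lambda-\lambda_t)_+\big].$$
The second summands are controlled by (7). Bound each first summand by
$$\varepsilon+\int_\varepsilon^1\mathbb 1\{P_t^+(i,j)>\lambda+x\}\,dx.$$
Distinct plays counted by this indicator give distinct bad pairs in Lemma 3.5(a), with $p=z_i^*$. Using (8) and (9), we obtain
$$\mathbb E\Psi\lesssim N+\varepsilon K+\varepsilon(\mathbb E\mathcal M+\varepsilon KT+J)\lesssim\varepsilon X+\sqrt{N\,\mathbb E\Psi}.$$
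Since $\Psi$ is bounded and $N\le\varepsilon X$, it follows that
$$\mathbb E\Psi\lesssim\varepsilon X,\qquad J\lesssim X.\tag{10}$$

Now take a repeated play of an extra item, and set $\theta=\max\{\lambda,\lambda_t\}$ and $r=\theta-\mu_{i,j}$. The play contributes at most $r$ to $\mathcal E$. If $r>4(\lambda-\lambda_t)_+$, then $U_t(i,j)\ge\lambda_t>\theta-r/4$. So either $r\le4(\lambda-\lambda_t)_+$, or $r<8\varepsilon$, or Lemma 3.6 applies with $a=\varepsilon$. Hence
$$\mathbb E\mathcal E\lesssim\mathbb E\mathcal M+\varepsilon KT+J\lesssim X.\tag{11}$$

**Step 4: Largest increases of the caps.** The update rule gives
$$\sigma_i\le1+\kappa+\rho\max_tb_{t,i}g_{t,i}.\tag{12}$$
We show that these maxima sum to $O(K)$ plus a noise term, although different lists attain them in different rounds.

For each list with a positive maximum, choose a round $t_i$ attaining it. In this step $b_i,c_i,y_i$ and the level $k_i$ refer to that round. Let $w_i$ be the largest power of two with $w_i\le c_i$, so that $w_i>b_i/2$ and $w_i>\bar\kappa/2$. Put $\Gamma_i=\sum_{k\ge k_i}F_{i,k}$. Applying (1) to the block $[w_i]$ gives
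$$g_{t_i,i}\le\big(\mu_i([w_i])-\Gamma_i-\lambda_{t_i}\big)_++2\Gamma_i+2\beta(y_i,w_i,1).$$
Therefore
$$b_ig_{t_i,i}\le2\sum_{j\le w_i}(\mu_{i,j}-\Gamma_i-\lambda_{t_i})_++2b_i\Gamma_i+2b_i\beta(y_i,w_i,1).\tag{13}$$

For $x\in[0,1]$, consider the set
$$Q(x)=\{(i,j):j\le w_i,\ \lambda_{t_i}<x<\mu_{i,j}-\Gamma_i\}.$$
If it is nonempty, let $t$ be the latest $t_i$ among the lists represented in it. Caps and levels never decrease. So by (2), every item of $Q(x)$ is available in round $t$ and has index above $x>\lambda_t$. All these items are then played in round $t$, which forces $|Q(x)|\le K$. Integrating over $x$ yields
$$\sum_i\sum_{j\le w_i}(\mu_{i,j}-\Gamma_i-\lambda_{t_i})_+\le K.$$

For the second term of (13), we have $b_i\Gamma_i\le\sum_{k\ge0}\kappa2^{k+1}F_{i,k}$. By (3), its expectation is $\lesssim\sqrt\kappa$. For the third term,
$$b_i\beta(y_i,w_i,1)\le2\sqrt{\kappa y_i\log(8y_i^2)}\lesssim\sqrt\kappa\,\bar y_i^{2/3}.$$
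Now use (10), (12), $\Psi\ge N$ and $\varepsilon\sqrt\kappa=T^{-1/2}$ to obtain
$$\mathbb E\sum_i\sigma_i\lesssim N+\rho K+\rho\sqrt\kappa\,\mathbb E\Psi\lesssim N+\rho K+\frac{\rho X}{\sqrt T}\lesssim X.$$
Together with (6), (8) and (11), this proves $R_T\lesssim X$. ∎

#### 4.1.2 Proof of the Lower Bound

It suffices to prove lower bounds of order $\min\{KT,\sqrt{NKT}\}$ and $K\min\{T,L\}$ separately.

**The cost of noise.** This is the usual change-of-measure argument. Let all rewards be Bernoulli$(1/2)$, and let $n_i=\sum_tz_{t,i}$. Some list $i$ has $\mathbb En_i\le KT/N$. Raise all of its means by $\delta=\frac18\min\{1,\sqrt{N/(KT)}\}$.

The divergence from the original law of the history to the new one is $\mathbb E[n_i]\,\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2KT/N$. By Pinsker's inequality, on the new instance
$$\frac{\mathbb E'n_i}{KT}\le\frac1N+\delta\sqrt{2KT/N}\le\frac34.$$
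The regret there is at least $\delta KT/4$.

**The cost of search.** If $N<16$, let a uniformly random list consist of ones and all others of zeros. The first round costs at least $K/2$ in expectation, and $L$ is bounded.

If $N\ge16$, let $h$ be the largest integer with $2(8h^2)^h\le N$. Then $h\ge1$ and $h\gtrsim L$. For $0\le r\le h$, set
$$N_r=(8h^2)^{h-r},\qquad \ell_r=\lfloor K/(4hN_r)\rfloor.$$
Construct an instance with deterministic rewards as follows.

- One special list, with label $i^*$, consists of $K$ ones.
- For each $r<h$, there are $N_r$ lists with $\ell_r$ ones followed by zeros.
- All remaining lists consist of zeros.

Permute the labels uniformly at random. The optimal reward is $K$ per round, while the lists other than $i^*$ contain at most $K/4$ ones in total.

Let $\tau$ be the first round $t\le\min\{T,h\}$ with $z_{t,i^*}>\ell_t$, and set $\tau=\infty$ if there is none. Fix $t$, and modify the instance by keeping only the first $\ell_{t-1}$ ones of the special list. On the event $\tau=t$, the algorithm with the same random seed makes the same first $t$ allocations on both instances.

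Given the modified instance and the seed, $i^*$ is uniform among at least $N_{t-1}$ identical lists. At most $K/(\ell_t+1)\le4hN_t$ lists receive more than $\ell_t$ slots in round $t$. Hence
$$\mathbb P(\tau=t)\le\frac{4hN_t}{N_{t-1}}=\frac1{2h}.$$
So $\tau=\infty$ with probability at least $1/2$. On this event each of the first $\min\{T,h\}$ rounds earns at most $K/4+\ell_h\le K/2$. The expected regret is therefore at least $K\min\{T,h\}/4$. ∎

**Remark 4.2.** These lower bounds persist if rewards must have densities, as in Chowdhury et al. [2023]. Replace each reward $r$ by $(2r+\xi)/3$, with $\xi$ independent and uniform on $[0,1]$. The agent could add this noise itself, and regret is only scaled by $2/3$.

## 5 CONCLUSIONS AND FUTURE WORK

Correct expert rankings reduce the logarithmic cost of exploration to one term per list. Under independent rewards they make the minimax regret of order $\min\{KT,\sqrt{NKT}+KL\}$. Our guarantees assume additive utility and a known horizon, and Theorems 3.1 and 4.1 use different values of $\kappa$.

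Three questions remain open: i) can a single anytime algorithm attain both bounds? ii) can the term $\log^2(2K)$ in Theorem 3.1 be reduced? iii) how does the optimal regret change when the rankings are only approximately correct?

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

S. Chatterjee and S. Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.

J. Cheshire, P. Ménard, and A. Carpentier. Problem dependent view on structured thresholding bandit problems. In *ICML*, 2021.

S. R. Chowdhury, G. Sinha, N. Natarajan, and A. Sharma. Combinatorial categorized bandits with expert rankings. In *UAI*, PMLR 216:403–412, 2023.

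R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. In *ICML*, 2014.

R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge. Combinatorial bandits revisited. In *NeurIPS*, 2015.

R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NeurIPS*, 2017.

R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. In *NeurIPS*, 2016.

L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9(3), 2003.

G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in X+Y and matrices with sorted columns. *Journal of Computer and System Sciences*, 24(2), 1982.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

M. Jedor, V. Perchet, and J. Louëdec. Categorized bandits. In *NeurIPS*, 2019.

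B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In *UAI*, 2014.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
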